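# Identifiability in Positive Discrete Chain Graph Models with Hidden Variables: A Sound and Complete Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Valtorta proved that the identify algorithm of Tian and Pearl is sound and complete for directed acyclic graphs with arbitrary hidden variables. We extend this theorem to causal chain graphs in the sense of Lauritzen and Richardson, where undirected edges represent mutual influence at equilibrium. Earlier completeness results for these graphs require that no hidden variable touch an undirected edge or be a parent of a variable that does. We allow hidden variables anywhere. The target may be a conditional causal effect, and the data may come from any family of experiments that record all observable variables. Models are strictly positive, with finite state spaces whose sizes are not fixed in advance. For these models our algorithm decides identifiability in polynomial time and returns a formula whenever the effect is identifiable.

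## Introduction

A causal effect is identifiable when all models that share a given graph and agree on the available distributions also agree on the effect. We study how to decide this from the graph when some variables are hidden and some influence each other symmetrically.

For directed acyclic graphs the answer is known. Tian and Pearl (2002; 2003) gave a sound algorithm for computing an effect $P_t(s)$ from nonexperimental data. Huang and Valtorta (2006) proved it complete with arbitrary hidden variables, and Shpitser and Pearl (2006a) independently proved completeness for semi-Markovian graphs. Complete algorithms followed for conditional effects (Shpitser & Pearl 2006b), for families of experiments (Bareinboim & Pearl 2012; Lee, Correa, & Bareinboim 2019; Kivva et al. 2022), and for both together (Kivva, Etesami, & Kiyavash 2023).

Chain graphs add undirected edges. Lauritzen and Richardson (2002) interpreted them causally as equilibria of feedback processes, and they have been used to model contagion in networks (Ogburn, Shpitser, & Lee 2020). The work closest to ours is by Sherman and Shpitser (2018). They gave a complete algorithm for computing $P_t(s)$ from nonexperimental data in *block-safe* chain graphs, where no endpoint of an undirected edge is hidden or has a hidden parent.

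That condition excludes variables that are both interacting and confounded, and without it the problem changes. Consider the graph $X - Y \leftarrow U$, with $x,y\in\{-1,1\}$ and

$$P(x,y\mid u)=(1+xy/2)(1+uy)/4 .$$

The distribution $P(x,y)$ is the same whether $u=0$ or $u=\pm1/2$ with equal probabilities. Yet the mean of $Y$ after setting $X=1$ is $1/2$ in the first model and $2/5$ in the second. So a hidden root with one child, which can be ignored in a directed graph, can destroy identifiability.

We give a sound and complete algorithm for all chain graphs with hidden variables, over strictly positive models with unrestricted finite state spaces. It handles conditional effects and arbitrary families of fully recorded experiments. For such models, all the problems above are special cases. To our knowledge, no complete algorithm was known for general hidden-variable chain graphs, even with nonexperimental data alone.

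Soundness comes from grouping variables so that the lemmas of Tian and Pearl apply, and from cancelling factors as Tian (2004) does for conditional effects. The completeness proof borrows parity constructions from Shpitser and Pearl (2006a), perturbations along confounded sets from Evans (2018), and the transport of extra coordinates along hidden paths from Huang and Valtorta (2006). The main new step is Lemma 6. It shows that the normalizing constant of an undirected component can carry a hidden signal past observable variables without revealing it to them.

Section two fixes the notation and section three proves the supporting lemmas. Section four solves the problem for a single confounded factor. Section five solves it for causal effects, and section six concludes.

## Definitions and Notations

Let $G$ be a graph with directed and undirected edges on $V=N\cup U$, where $N$ is observable and $U$ is hidden. A *forward path* follows undirected edges in either direction and directed edges from tail to head. It may have length zero. We assume that $G$ is a *chain graph*: no forward cycle contains a directed edge.

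Unless stated otherwise, connectedness and neighbors refer to undirected edges. The connected components of $G$ are its *blocks*. We order them so that parents lie in earlier blocks. The *boundary* $Bd(A)$ consists of the parents and neighbors of nodes of $A$ that lie outside $A$.

A *model* gives each node a finite state space and each block $B$ finitely many strictly positive functions, called *potentials*. The arguments of a potential of $B$ are a nonempty complete subset of $B$, together with some nodes that are parents of every member of that subset.

For $A\subseteq B$, let $\gamma_A$ be the product of the potentials of $B$ that have an argument in $A$, divided by its sum over the states of $A$. This kernel depends only on $A\cup Bd(A)$. If $A_1,\dots,A_k$ are the connected components of $A$, and $A'\subseteq A$, then

$$\gamma_A=\prod_i\gamma_{A_i},\qquad \gamma_A=\gamma_{A'}\sum_{A'}\gamma_A. \tag{1}$$

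For $Z\subseteq N$, the *cells of $Z$* are the connected components of $V\setminus Z$. The distribution after the intervention $do(z)$ is

$$P_z(v)=\prod_{K\text{ a cell of }Z}\gamma_K(v), \tag{2}$$

with $Z$ held at $z$. This is the rule of Lauritzen and Richardson (2002): each block is conditioned on its parents and its manipulated members. For $Z=\emptyset$ it gives the nonexperimental distribution. On a directed graph it is the usual truncated product.

**Definition 1** Let $\mathcal Z$ be a nonempty family of subsets of $N$. A quantity is *identifiable from $\mathcal Z$* if it is the same in any two models on $G$ that have the same observable state spaces and the same $P_z(n)$ for all $Z\in\mathcal Z$ and all values $z$.

Nonexperimental data correspond to $\mathcal Z=\{\emptyset\}$.

A *pocket* is a connected component of $U$. An *entry* is a node with a hidden parent. An observable node is *exposed* if it is an entry or a neighbor of a pocket that contains an entry. Otherwise it is *shielded*. For a cell $K$, let $K^*$ be its set of exposed nodes, and call $K$ exposed if $K^*\ne\emptyset$. Every exposed cell has a hidden parent. We write $\mathcal E(Z)$ for the set of exposed cells of $Z$.

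A connected component of $K\setminus K^*$ is either a pocket or contains a shielded node. In the second case we call it a *piece*. Every pocket in a piece $L$ has a shielded neighbor, so $L$ contains no entry. Hence $Bd(L)\subseteq N\cap(K^*\cup Bd(K))$. Define

$$f_L=\sum_{L\cap U}\gamma_L,\qquad q_K=\sum_{K\setminus K^*}\gamma_K .$$

The function $f_L$ has only observable arguments. For $\mathcal A\subseteq\mathcal E(Z)$, define

$$Q[\mathcal A]=\sum_U\ \prod_{H\text{ a pocket}}\gamma_H\prod_{K\in\mathcal A}q_K. \tag{3}$$

For an exposed cell $K$, let $U_K$ be the set of hidden nodes that have a forward path of hidden nodes to a hidden parent of $K$. Put $In(K)=N\cap(Bd(K)\cup Bd(U_K))$. For distinct $K,K'\in\mathcal E(Z)$, write

- $K\leftrightarrow K'$ if $U_K\cap U_{K'}\neq\emptyset$;
- $K\to K'$ if $K^*\cap In(K')\ne\emptyset$.

Arrows $\to$ lead to later blocks, so they form no cycle. The *c-components* of $\mathcal A$ are its components under $\leftrightarrow$. These relations, and $Q[\mathcal A]$, depend only on the cells involved and not on the set $Z$ that produced them.

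## Lemmas

The first three lemmas are used for soundness.

**Lemma 1** *Let $D$ be a union of cells of $Z$ with $Bd(D)\subseteq Z$, and let $\mathcal D$ be its set of exposed cells. Then the marginal of $P_z$ on $D\cap N$ is*

$$Q[\mathcal D]\prod_{L\text{ a piece in }D}f_L. \tag{4}$$

*Moreover, each $f_L$ is the conditional distribution of $L\cap N$ given $Bd(L)\setminus Z$ under $P_z$. In particular, $Q[\mathcal E(Z)]$ is computable from the distributions $P_z(n)$.*

*Proof:* By (1), every cell satisfies

$$\gamma_K=q_K\prod_{L\subseteq K}f_L\prod_{H\subseteq K}\gamma_H,$$

where $L$ ranges over pieces and $H$ over pockets, and $q_K=1$ if $K$ is not exposed. Cells outside $D$ sum out of (2) in reverse block order, and pockets outside $D$ sum out of (3) in the same way. Summing over $D\cap U$ gives (4).

The displayed factorization also makes $P_z$ a Bayesian network on groups of nodes. Within each block, list the sets $K^*$, then the sets $L\cap N$, then the pockets. The table of $L\cap N$ is $f_L$, which proves the second claim. For the last claim take $D=V\setminus Z$ and divide. □

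The next lemma adapts the two basic lemmas of Tian and Pearl (2002).

**Lemma 2** *Let $\mathcal A\subseteq\mathcal E(Z)$.*

*(i) $Q[\mathcal A]$ depends only on the sets $K^*\cup In(K)$ for $K\in\mathcal A$. It is the product of $Q[\mathcal C]$ over the c-components $\mathcal C$ of $\mathcal A$.*

*(ii) If $K\in\mathcal A$ has no child in $\mathcal A$, then $\sum_{K^*}Q[\mathcal A]=Q[\mathcal A\setminus\{K\}]$.*

*(iii) For every c-component $\mathcal C$ of $\mathcal A$, $Q[\mathcal C]$ is computable from $Q[\mathcal A]$.*

*Proof:* Pockets outside $\bigcup_{K\in\mathcal A}U_K$ sum out of (3). After that, different c-components share no hidden variable, which gives (i). In (ii), the nodes of $K^*$ now occur only in $q_K$, which sums to one.

For (iii), list $\mathcal A$ in topological order as $K_1,K_2,\dots$, and put $\mathcal A_i=\{K_1,\dots,K_i\}$. Each $Q[\mathcal A_i]$ is computable by (ii). If $K_i\in\mathcal C$, then (i) gives $Q[\mathcal A_i]/Q[\mathcal A_{i-1}]=Q[\mathcal C\cap\mathcal A_i]/Q[\mathcal C\cap\mathcal A_{i-1}]$. The product of these ratios is $Q[\mathcal C]$. □

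**Lemma 3** *For a shielded node $r$, the function $m_r=f_L/\sum_r f_L$ is the same for every piece $L$ containing $r$, whichever intervention produced $L$. So $m_r$ is computable from the distributions $P_z(n)$ for any $Z$ with $r\notin Z$.*

*Proof:* Let $A$ consist of $r$ and its neighboring pockets. Then $A\subseteq L$ and $Bd(A)\subseteq N$. By (1), $f_L$ is $\sum_{A\cap U}\gamma_A$ times a function that does not involve $r$. Thus $m_r=\sum_{A\cap U}\gamma_A$. The last claim follows from Lemma 1. □

We will use these functions through the identity of Brook (1964). For a positive distribution $p$ and a fixed state $x^0$,

$$p(x)\propto\prod_i\frac{p(x_1,\dots,x_{i-1},x_i,x^0_{i+1},\dots,x^0_k)}{p(x_1,\dots,x_{i-1},x^0_i,x^0_{i+1},\dots,x^0_k)}. \tag{5}$$

Thus $p$ is computable from its ratios under changes of one variable. In particular, $f_L$ is computable from the $m_r$ with $r\in L\cap N$.

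For completeness we need two facts of linear algebra. The first will let a node read a signal, and the second will keep the signal hidden.

**Lemma 4** *Let $\Lambda$ be a nonempty finite set of positive probability vectors on a finite set $\Xi$. For positive $\theta\in\mathbb R^\Xi$, put $\rho_\theta(\lambda,\xi)=\theta(\xi)/\langle\lambda,\theta\rangle$. Suppose that an array $\alpha$ satisfies $\sum_\xi\lambda(\xi)\alpha(\lambda,\xi)=0$ for every $\lambda\in\Lambda$. Then $\alpha$ is a linear combination of the $\rho_\theta$, and the coefficients of any such combination sum to zero.*

*Proof:* Let $\beta$ be orthogonal to all the $\rho_\theta$, and write $\beta_\lambda=\beta(\lambda,\cdot)$. Then $\sum_\lambda\langle\beta_\lambda,\theta\rangle/\langle\lambda,\theta\rangle=0$ for all positive $\theta$. Clearing denominators gives a polynomial identity, so $\langle\lambda,\theta\rangle$ divides

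$$\langle\beta_\lambda,\theta\rangle\prod_{\lambda'\ne\lambda}\langle\lambda',\theta\rangle .$$

Distinct probability vectors are not proportional. Hence each $\beta_\lambda$ is a multiple of $\lambda$, and $\beta$ is orthogonal to $\alpha$. So $\alpha$ lies in the span. The last claim follows from $\sum_\xi\lambda(\xi)\rho_\theta(\lambda,\xi)=1$. □

**Lemma 5** *Let $X_1,\dots,X_m$ be finite sets with $|X_i|>1+d\prod_{j<i}|X_j|$, and let $g:\prod_iX_i\to\mathbb R^d$. There are distributions $\mu_i^+,\mu_i^-$ on $X_i$, with disjoint supports, such that the mean of $g$ under $\prod_i\mu_i^{\sigma_i}$ is the same for all signs $\sigma_1,\dots,\sigma_m$.*

*Proof:* By counting equations, some nonzero signed measure on $X_m$ has total mass zero and annihilates $g(h_1,\dots,h_{m-1},\cdot)$ for all $h_1,\dots,h_{m-1}$. Normalize its positive and negative parts to get $\mu_m^\pm$. Averaging $g$ against either gives the same function of $h_1,\dots,h_{m-1}$. Apply induction to that function. □

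We build models by adding coordinates to the states of nodes and multiplying in new potentials. A *bit* takes values $\pm1$. A *seed* is a coordinate of a hidden node that has a potential of its own and occurs in no other potential of that node's block. Its law is the same under every intervention.

A *wire* along a forward walk $v_0,\dots,v_\ell$ has a bit $b_j$ at $v_j$ and a potential $1+b_{j-1}b_j/2$ for each step. The first bit may be an existing one, and the others are new. Summing over $b_\ell,\dots,b_1$ gives a constant. If these bits are not manipulated and enter no other potential of their blocks, they are successive noisy copies of $b_0$, and $\mathbb E[b_\ell\mid b_0]=2^{-\ell}b_0$. We call the wire *free* if its law is that of a fair bit followed by such copies.

**Lemma 6** *Let $e$ be an exposed node in a block $B$. Let $\mathcal K$ be a nonempty family of cells containing $e$, possibly from different interventions, and let $\pi$ be an undirected path from $e$ that lies in every $K\in\mathcal K$. For each $K\in\mathcal K$, let $I_K$ be a list of input bits, each a function of the state of one parent of $K$.*

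*One can add seeds to hidden parents of $B$, add bits to $B$ that include a wire along $\pi$ with first bit $O$, and add potentials that involve only the new coordinates and the inputs, so that the following holds for some $\varepsilon>0$.*

*For any functions $F_K$ of $I_K$ with $|F_K|\le\varepsilon$, one seed can be given a positive law such that, for every $Z$ and $z$, the kernel of the new bits is*

$$\begin{cases}\Phi_z\cdot(1+O\,F_K)&\text{if some }K\in\mathcal K\text{ is a cell of }Z,\\ \Phi_z&\text{otherwise.}\end{cases} \tag{6}$$

*Here the seeds and some auxiliary hidden bits have been summed out. The kernel $\Phi_z$ depends neither on the $F_K$ nor on the inputs held by hidden nodes. In the first case, $\Phi_z$ is the law of a free wire on $\pi$ times a kernel that does not involve this wire.*

*Proof:* Choose an entry $x$ that equals $e$ or lies in a neighboring pocket. It belongs to every member of $\mathcal K$. Lay three kinds of wires from $x$, each with a new first bit.

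1. The *output wire* runs through hidden nodes to $e$, in $\ell\ge0$ steps, and continues along $\pi$. Its first bit is $o$, and its bit at $e$ is $O$.
2. A *test wire* runs along every undirected path from $x$.
3. For each $K\in\mathcal K$ and each $\sigma\in I_K$, held by a parent $p$, an *input wire* runs within $K$ to a child of $p$. Its last bit $b$ gets the potential $1+hb$. If $p$ is observable, $h=\sigma/2$. If $p$ is hidden, $h=h^\sigma$, where $(h^+,h^-)$ is a new seed at $p$.

Let $\xi$ be the vector of first bits. Add the potential $\theta(\xi)$, where the positive vector $\theta$ is a seed at a hidden parent of $x$.

Number the wires with hidden inputs $1,\dots,m$. Let $d$ be the number of triples consisting of a set $Z\subseteq N$, values of all new bits, and values of the observable inputs. Choose $X_1,\dots,X_m\subset(-1,1)$ with sizes as in Lemma 5. The parameter $h_i$ of wire $i$ will range over $X_i$.

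*What can be read at $x$.* Fix $Z$, $z$ and the parameters $h$. Let $\kappa$ be the kernel of the new bits when $\theta\equiv1$. If $x\in Z$, the potential $\theta$ cancels. Otherwise the kernel for general $\theta$ is $\kappa\,\rho_\theta(\lambda,\xi)$, where $\lambda$ is the law of $\xi$ under $\kappa$. Let $\Lambda$ be the finite set of laws $\lambda$ that arise.

Under $\kappa$ the wires are independent. The first bit of a test wire has mean $0$ if the wire avoids $Z$, and mean $\pm2^{-j}$ if it first meets $Z$ after $j$ steps. So $\lambda$ determines the cell of $x$.

Suppose that this cell is $K\in\mathcal K$. An input wire for $K$ of length $j$ avoids $Z$, and its first bit has mean $2^{-j}h$. So $\lambda$ also determines the parameters of these wires. The output wire avoids $Z$ too, so $\lambda$ is invariant under flipping $o$.

*Hiding the inputs.* Choose a finite set $\Theta$ of positive vectors, closed under flipping $o$, whose arrays $\rho_\theta$ span the same space as all the $\rho_\theta$. Let $\bar\rho$ be their average. With $\theta$ uniform on $\Theta$, the kernel is $\kappa\bar\rho$, or $\kappa$ if $x\in Z$.

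The entries of these kernels form a function of $(h_1,\dots,h_m)$ with values in $\mathbb R^d$. Apply Lemma 5 to it, and draw the seeds $h_i^+,h_i^-$ independently from $\mu_i^+,\mu_i^-$, using the supports as state spaces. The averaged kernel $\Psi_z$ does not depend on the hidden inputs.

*Reading the inputs.* Decode $h_i$ as $+1$ on the support of $\mu_i^+$ and as $-1$ elsewhere. Decode an observable input as $2h$. If $\lambda$ belongs to a cell $K\in\mathcal K$, put

$$\alpha(\lambda,\xi)=2^\ell\,o\,F_K\,\bar\rho(\lambda,\xi),$$

with $F_K$ evaluated at the inputs decoded from $\lambda$. For all other $\lambda$, put $\alpha=0$. In the first case neither $\lambda$ nor $\bar\rho(\lambda,\cdot)$ depends on $o$, so $\alpha$ satisfies the hypothesis of Lemma 4.

Thus $\alpha=\sum_{\theta\in\Theta}\nu(\theta)\rho_\theta$ with $\sum_\theta\nu(\theta)=0$, and $\nu$ can be chosen linearly in the $F_K$. For small $\varepsilon$, the weights $1/|\Theta|+\nu(\theta)$ form a positive distribution. Use it as the law of $\theta$.

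If no member of $\mathcal K$ is a cell of $Z$, the averaged kernel is still $\Psi_z$. If $K\in\mathcal K$ is a cell of $Z$, it is $\Psi_z(1+2^\ell oF_K)$, because decoding returns the true inputs for all values of the seeds. In this case the output wire is free and independent of the other bits under $\Psi_z$. Summing out its $\ell$ hidden bits before $e$ replaces $2^\ell o$ by $O$. Taking $\Phi_z$ to be the corresponding marginal of $\Psi_z$ gives (6). □

## Identify Algorithm for $Q[\mathcal C]$

Throughout this section, $\mathcal C$ is a nonempty $\leftrightarrow$-connected set of exposed cells of some intervention.

Suppose $\mathcal C\subseteq\mathcal E(Z)$. Consider the $\leftrightarrow$-connected sets $\mathcal A$ with $\mathcal C\subseteq\mathcal A\subseteq\mathcal E(Z)$ in which every cell has a directed path within $\mathcal A$ to $\mathcal C$. Their union is another such set. We denote it by $cl_Z(\mathcal C)$.

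**Algorithm Computing $Q[\mathcal C]$**

INPUT: $\mathcal C$ and $\mathcal Z$.

OUTPUT: An expression for $Q[\mathcal C]$, or FAIL.

For each $Z\in\mathcal Z$ with $\mathcal C\subseteq\mathcal E(Z)$:

1. Set $\mathcal A=\mathcal E(Z)$ and obtain $Q[\mathcal A]$ by Lemma 1.
2. Restrict $\mathcal A$ to $\mathcal C$ and its ancestors within $\mathcal A$, and then to the c-component containing $\mathcal C$. Update $Q[\mathcal A]$ by Lemma 2. Repeat until $\mathcal A$ no longer changes.
3. If $\mathcal A=\mathcal C$, return $Q[\mathcal A]$.

If no $Z$ succeeds, return FAIL.

Step 2 never deletes a member of $cl_Z(\mathcal C)$, and its final set has the defining properties above. So it ends at $cl_Z(\mathcal C)$. The following lemma treats failure, in a form that also serves the next section.

**Lemma 7** *Suppose that the algorithm fails. Let $M_0$ be any model on $G$, and let $Y$ be a bit determined by a hidden parent of some $K_0\in\mathcal C$. For each $K\in\mathcal C$, choose $e_K\in K^*$ and a forward path $\pi_K$ from $e_K$ whose initial undirected part lies in $K$. Then $M_0$ has two extensions $M_1,M_2$, differing only in the laws of seeds, with these properties.*

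*(a) They have the same $P_z(n)$ for all $Z\in\mathcal Z$ and all $z$.*

*(b) Suppose that $\mathcal C\subseteq\mathcal E(T)$, that $cl_T(\mathcal C)=\mathcal C$, and that $T$ avoids the paths $\pi_K$. In $M_1$ under $do(t)$, the coordinates of $M_0$ keep their law, and each $\pi_K$ carries a free wire with first bit $O_K$. The coordinates of $M_0$, the individual wires, and the collection of remaining observable coordinates are mutually independent. In $M_2$ their joint law is multiplied by*

$$1+\delta\,Y\prod_{K\in\mathcal C}O_K \tag{7}$$

*for a constant $\delta>0$.*

*Proof:* Let $\mathfrak F$ consist of $\mathcal C$ and the sets $cl_Z(\mathcal C)$ for $Z\in\mathcal Z$ with $\mathcal C\subseteq\mathcal E(Z)$. Each of the latter strictly contains $\mathcal C$. By induction on size, define numbers $c_{\mathcal A}$ such that

$$c_{\mathcal C}=1,\qquad \sum_{\mathcal A'\in\mathfrak F,\ \mathcal A'\subseteq\mathcal A}c_{\mathcal A'}=0\quad\text{for }\mathcal A\in\mathfrak F\setminus\{\mathcal C\}.$$

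For any $Z\subseteq N$, let $c(Z)$ be the sum of $c_{\mathcal A}$ over the members of $\mathfrak F$ contained in $\mathcal E(Z)$. If $\mathcal C\not\subseteq\mathcal E(Z)$, the sum is empty. Otherwise these members are exactly those contained in $cl_Z(\mathcal C)$. Hence

$$c(Z)=0\ \text{ for }Z\in\mathcal Z,\qquad c(T)=1\ \text{ for }T\text{ as in (b)}. \tag{8}$$

*The inputs.* Fix $\mathcal A\in\mathfrak F$. For $K\in\mathcal C$, put $e(\mathcal A,K)=e_K$. For $K\in\mathcal A\setminus\mathcal C$, choose a child $K^+\in\mathcal A$ and a node $e(\mathcal A,K)\in K^*\cap In(K^+)$. Each chosen node $e$ will carry one output bit $O_e$. We assign two kinds of inputs to the pairs $(\mathcal A,K)$.

- Choose a spanning tree of $\mathcal A$ under $\leftrightarrow$. For each tree edge $K\leftrightarrow K'$, put a new fair bit at a node of $U_K\cap U_{K'}$. Send it along two hidden wires to hidden parents of $K$ and $K'$. The last bits are inputs of $(\mathcal A,K)$ and $(\mathcal A,K')$.
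- For $K\in\mathcal A\setminus\mathcal C$ and $e=e(\mathcal A,K)$, send $O_e$ to $(\mathcal A,K^+)$. If $e$ is a parent of $K^+$, use $O_e$ itself. Otherwise use a new wire from $e$ through hidden nodes to a hidden parent of $K^+$.

Let $\Pi_{\mathcal A,K}$ be the product of the inputs of $(\mathcal A,K)$, each multiplied by $2^j$ if its wire has length $j$. Averaging over the noise of the wires turns $\Pi_{\mathcal A,K}$ into the product of the source bits.

*The models.* In block order, apply Lemma 6 at each chosen node $e$. Use the cells $K$ with $e(\mathcal A,K)=e$ for some $\mathcal A$, and the inputs of those pairs. Give $K_0$ the additional input $Y$.

The cells of each $\mathcal A$ are disjoint, and $\mathcal C\subseteq\mathcal A$. So for $K\in\mathcal C$, the only cell used at $e_K$ is $K$, and the bit $O_K=O_{e_K}$ is not the source of any input. At $e_K$, take $\pi$ to be the initial undirected part of $\pi_K$, and continue that wire along the rest of $\pi_K$. At other nodes take $\pi$ to have length zero.

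In $M_1$, all the functions in Lemma 6 are zero. In $M_2$, the function at $e$ for the cell $K$ is

$$\eta\sum_{\mathcal A:\ e(\mathcal A,K)=e}\Pi_{\mathcal A,K}\quad\text{if }K\ne K_0,\qquad \delta\,Y\sum_{\mathcal A\in\mathfrak F}c_{\mathcal A}\,\eta^{1-|\mathcal A|}\,\Pi_{\mathcal A,K_0}\quad\text{if }K=K_0 .$$

Choose $\eta>0$, and then $\delta>0$, small enough for Lemma 6.

*The distributions.* Fix any $Z$ and $z$. In each block, the hidden wires that deliver inputs sum to a constant, since hidden nodes are never manipulated. The remaining potentials fall into groups: those of $M_0$, of single seeds or tree bits, of each application of Lemma 6, and of the later segments of each $\pi_K$. Different groups share no coordinate inside the block. Thus the normalizing constants split, and (2) is the product of the kernels of the groups and the copying kernels of the hidden wires.

Sum out the seeds and auxiliary bits using (6), and then the tree bits and the hidden wires. No $\Phi_z$ depends on hidden inputs. On the remaining coordinates we therefore have

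$$P^{M_2}_z=P^{M_1}_z\cdot\mathbb E\prod_e(1+O_eF_e).$$

Here $F_e$ is the function assigned to the cell of $Z$ that contains $e$, or zero if there is no such function. The expectation is over tree bits and wire noise, with $Y$ and the $O_e$ held fixed.

Expand the product. Each term selects at most one pair $(\mathcal A,K)$ at each node $e$. If it selects some but not all cells of a set $\mathcal A$, then a tree bit of $\mathcal A$ occurs exactly once, and the term has mean zero. It cannot select two sets in full, because both would use $e_{K_0}$.

Apart from the constant, there remains one term for each $\mathcal A\in\mathfrak F$ contained in $\mathcal E(Z)$. In that term the output bit of every cell of $\mathcal A\setminus\mathcal C$ occurs twice, and the powers of $\eta$ cancel. Hence

$$P^{M_2}_z=P^{M_1}_z\Big(1+\delta\,c(Z)\,Y\prod_{K\in\mathcal C}O_K\Big).$$

With (8), this proves (a) and (7). The claims about $M_1$ in (b) follow from the product form above and the properties of $\Phi_t$ in Lemma 6. □

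**Theorem 1** *The Computing $Q[\mathcal C]$ algorithm is sound and complete for identifiability from $\mathcal Z$ in the sense of Definition 1.*

*Proof:* Soundness follows from Lemmas 1 and 2. If the algorithm fails, apply Lemma 7 with $Y=1$ and paths of length zero. Let $T$ consist of the observable nodes outside the cells of $\mathcal C$, so that $\mathcal E(T)=\mathcal C$. By (7), the two models have different $P_t(n)$. They have the same functions $f_L$, because seeds sum out of these. By (4), they differ on $Q[\mathcal C]$. □

## Identify Algorithm for $P_t(s\mid w)$

Let $S,T,W\subseteq N$ be disjoint, with $S\neq\emptyset$. Let $D$ be the set of nodes that have a forward path to $S\cup W$ avoiding $T$. It is a union of cells of $T$, and $Bd(D)\subseteq T$. Let $\mathcal D$ be its set of exposed cells.

The *moral graph* on $D$ joins two nodes if they share an edge of $G$ or both lie in $Bd(K)$ for a cell $K\subseteq D$ of $T$. Let $J$ be the set of nodes, observable or hidden, that are connected to $S$ in the moral graph after $W$ is deleted. We call the following objects *needed*:

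- a cell $K\subseteq D$ of $T$ with $Bd(K)\cap J\ne\emptyset$;
- a c-component of $\mathcal D$ that contains a needed cell;
- a shielded node that lies in $J$ or in a needed cell.

When $W=\emptyset$ we have $J=D$, so all c-components of $\mathcal D$ and all shielded nodes of $D$ are needed.

**Lemma 8** *$P_t(s\mid w)$ is computable from $Q[\mathcal C]$ for the needed c-components and $m_r$ for the needed shielded nodes.*

*Proof:* The marginal of $P_t$ on $D$ is a product of potentials and inverse normalizing constants. The arguments of each factor, apart from $T$, form a complete set in the moral graph. So $J$ is independent of $D\setminus(J\cup W)$ given $W$. The conditional law of $J\cap N$ given $w$ is therefore proportional to (4), taken with $Z=T$ and the other variables held fixed. By (5), it suffices to compute the ratio by which each factor of (4) changes when one node of $J\cap N$ changes.

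Let $K\in\mathcal D$. A node of $J\cap(K^*\cup In(K))$ either lies in $Bd(K)$ or is joined to a hidden parent of $K$ through hidden nodes of $D$. In both cases $K$ is needed. By Lemma 2(i), the factor of a c-component that is not needed has no argument in $J$.

Now let $L$ be a piece in a cell $K\subseteq D$. If $K$ is needed, (5) gives $f_L$ from the needed $m_r$. Otherwise $Bd(L)\subseteq K^*\cup Bd(K)$ avoids $J$. Then only changes at nodes $r\in L\cap J\cap N$ affect $f_L$, and their ratios are those of $m_r$.

This determines the conditional law of $J\cap N$, and $S\subseteq J\cap N$. □

For the converse we use two published results. For every chain graph there is a strictly positive discrete distribution whose conditional independences are exactly those given by the moralization criterion (Studený & Bouckaert 1998). A strictly positive distribution satisfying these independences factorizes into block potentials as in our definition of a model (Frydenberg 1990). The moralization criterion tests separation in the moral graph of all nodes with a forward path to the sets in question.

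**Lemma 9** *For every $y\in J$ there is a model $M_0$ on $G$ and a bit $Y$, determined by the state of $y$, such that $\mathbb E_t[Y\mid s,w]$ varies with $s$ for some $t$ and $w$.*

*Proof:* If $y\in S$, use a fair bit at $y$. Otherwise apply the two results to the subgraph induced by $D$. Every node of this subgraph has a forward path to $S\cup W$, and $W$ does not separate $y$ from $S$ in its moral graph. So some state of $y$ has a conditional probability given $(s,w)$ that varies with $s$. Let $Y=1$ on that state and $Y=-1$ elsewhere. Give each node outside $D$ a single state. □

If the law of $M_2$ under $do(t)$ is $\omega$ times that of $M_1$, then

$$P^{M_2}_t(s,w)/P^{M_1}_t(s,w)=\mathbb E^{M_1}_t[\omega\mid s,w]. \tag{9}$$

The models disagree on $P_t(s\mid w)$ whenever this ratio varies with $s$.

**Lemma 10** *If Computing $Q[\mathcal C]$ fails for a needed c-component $\mathcal C$, then $P_t(s\mid w)$ is not identifiable from $\mathcal Z$.*

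*Proof:* Let $K_0\in\mathcal C$ be needed, and let $y$ be a hidden parent of $K_0$. The set $Bd(K_0)\setminus T$ is complete in the moral graph and meets $J$, so $y\in J$. Take $M_0$ and $Y$ from Lemma 9. For each $K\in\mathcal C$, choose a forward path $\pi_K$ that starts in $K^*$, avoids $T$, and stops at its first node in $S\cup W$.

Every exposed cell of $T$ with a directed path within $\mathcal E(T)$ to $\mathcal C$ lies in $D$. Since $\mathcal C$ is a c-component of $\mathcal D$, it follows that $cl_T(\mathcal C)=\mathcal C$. Lemma 7 gives two models with the same data, for which (9) equals

$$1+\delta\;\mathbb E^{M_0}_t[Y\mid s,w]\prod_{K\in\mathcal C}2^{-\ell_K}b_K .$$

Here $\ell_K$ is the length of $\pi_K$, $b_K$ is its last bit, and the expectation uses only the $M_0$-coordinates of $(s,w)$. The ratio varies when these coordinates of $s$ change and the bits $b_K$ stay fixed. □

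**Lemma 11** *If a needed shielded node $r$ belongs to every $Z\in\mathcal Z$, then $P_t(s\mid w)$ is not identifiable from $\mathcal Z$.*

*Proof:* A potential that depends only on the state of $r$ cancels from every available distribution. We obtain $M_2$ from $M_1$ by adding such a potential.

Suppose first that $r\in J$. Take $M_0$ and $Y$ from Lemma 9 with $y=r$. To form $M_1$, add a wire with a new first bit $O$ along a forward path from $r$ that avoids $T$ and stops at its first node in $S\cup W$. Let $\ell$ be its length and $b$ its last bit. To form $M_2$, add the potential $1+OY/2$. Under $do(t)$ no normalizing constant changes, because $O$ is fair and independent of the coordinates of $M_0$. So (9) equals $1+2^{-\ell-1}b\,\mathbb E^{M_0}_t[Y\mid s,w]$, which varies with $s$.

Suppose now that $r\notin J$. Then the cell $K$ of $r$ has a parent $y\in J$. Take $M_0$ and $Y$ for this $y$. Choose a path $y\to v_1-\dots-v_\ell=r$ with all $v_j\in K$. Since $y\in J$ and $r\notin J$, some $v_j$ lies in $W$. To form $M_1$, add a wire along this path with first bit $Y$ and last bit $O$. To form $M_2$, add the potential $1+O/2$. Under $do(t)$,

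$$\omega=\frac{1+O/2}{1+2^{-\ell-1}Y}.$$

The bit at $v_j$ is part of $w$. Hence, in $M_1$, $O$ and $Y$ are independent given $(s,w)$, and the conditional law of $O$ does not involve the coordinates of $M_0$. With the wire bits in $(s,w)$ fixed, Bayes' rule makes the conditional probability of $Y=1$ a strictly increasing function of its value in $M_0$. So (9) again varies with $s$. □

These lemmas lead to the general algorithm.

**Algorithm Computing $P_T(S\mid W)$**

INPUT: A chain graph $G$, disjoint $S,T,W\subseteq N$, and $\mathcal Z$.

OUTPUT: An expression for $P_t(s\mid w)$, or FAIL.

1. Find $D$, $J$, and the needed c-components and shielded nodes.
2. For each needed shielded node $r$, find $Z\in\mathcal Z$ with $r\notin Z$ and obtain $m_r$ by Lemma 3. If there is no such $Z$, return FAIL.
3. Run Computing $Q[\mathcal C]$ on each needed c-component. If any run fails, return FAIL.
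4. Return the expression given by Lemma 8.

**Theorem 2** *Let $G$ be a chain graph with any set of hidden nodes, and let interventions follow (2). Over strictly positive models with unrestricted finite state spaces, the Computing $P_T(S\mid W)$ algorithm is sound and complete. That is, the function $P_t(s\mid w)$ is identifiable from $\mathcal Z$ if and only if*

*(i) every needed shielded node lies outside some $Z\in\mathcal Z$, and*

*(ii) for every needed c-component $\mathcal C$, some $Z\in\mathcal Z$ satisfies $\mathcal C\subseteq\mathcal E(Z)$ and $cl_Z(\mathcal C)=\mathcal C$.*

*These conditions can be decided in time polynomial in $|V|$ and $|\mathcal Z|$.*

*Proof:* Sufficiency follows from Lemma 3, Theorem 1 and Lemma 8. Necessity follows from Lemmas 10 and 11. All the sets and relations involved are found by graph searches. There are at most $|N|$ c-components, and each closure takes at most $|N|$ rounds for each $Z$. □

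The running time concerns the decision and the construction of the expression, with intermediate results shared. It does not include evaluating the sums.

**Corollary 1** *Under the same assumptions, $P_t(s)$ is identifiable from nonexperimental data if and only if every cell of $\mathcal D$ is a whole block and $cl_\emptyset(\mathcal C)=\mathcal C$ for every c-component $\mathcal C$ of $\mathcal D$.*

On a directed graph all cells are single nodes, and Corollary 1 is the criterion of Huang and Valtorta (2006, Theorem 2). Their models may have zeros in the tables as long as $P(n)>0$. Such models are limits of strictly positive ones, and our expressions are continuous at positive $P(n)$. So their theorem follows in full.

We close with three examples involving graphs that are not block-safe.

1. Take $X_i\to M_i\to Y_i$ and $X_i\leftarrow U_i\to Y_i$ for $i=1,2$, together with $X_1-X_2$, $M_1-M_2$ and $Y_1-Y_2$. Only the $U_i$ are hidden. The joint effect of $(X_1,X_2)$ on $(Y_1,Y_2)$ is identifiable from nonexperimental data. The effect of $X_1$ alone is not, because the exposed cell $\{X_2\}$ is not a block.
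2. Take $A-X\to Y$ and $A\leftarrow U\to Y$, with $U$ hidden. Then $X$ is shielded, and $P_x(y)$ is identifiable from nonexperimental data. Now give $X$ a hidden parent with no other edges. The closure of the cell $\{Y\}$ acquires the cell $\{A,X\}$, and identifiability is lost.
3. In the graph $A-B$, the two experiments $\{A\}$ and $\{B\}$ identify $P(a,b)$. If $B$ has a hidden parent, they do not.

## Conclusion

We have extended the completeness theorem for causal Bayesian networks to chain graphs with arbitrary hidden variables, for strictly positive finite-state models. The result covers conditional effects and any family of fully recorded experiments. Shielded variables can be handled one at a time, even from different experiments. The exposed variables of a cell must be handled together, from an experiment that produces exactly that cell.

Our counterexamples use large state spaces, so we make no completeness claim when the numbers of states are prescribed. We also leave open chain graph models with zero potentials, and experiments that record only some variables. In the latter setting the do-calculus is incomplete even for directed graphs (Kivva, Novik, & Kiyavash 2026).
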